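# What Dividing the Concentration Parameter Buys in Divide and Conquer Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scheme of Su (2020), each of $J$ machines fits a Dirichlet process mixture of normals to $m=n/J$ observations, with concentration parameter $M/J$ in place of $M$, and the posterior draws are averaged. The division by $J$ is meant to remove bias. We determine its effect when the truth is a finite normal mixture of unknown order and unknown common variance, and the base measure has compact support. With concentration $\alpha$ on each machine, the squared Hellinger risk has exact order
$$\frac1n+\frac{\alpha^2\log(e+1/\alpha)}{m}+\frac1{m^2}.$$
Under the original prior, averaging therefore never improves on the rate of one machine. Under the divided prior it gives the root-$n$ rate precisely when $J=O(\sqrt n)$. For $1\ll J\ll\sqrt n$, the averaged posterior has the same Gaussian limit as that of an oracle who sees all the data and knows the order. This property is lost at $\alpha\asymp(J\log J)^{-1/2}$, where the limit acquires a shift that we compute.

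**Some Key Words:** Bernstein–von Mises theorem, Bias, Dirichlet process mixture, Divide and conquer, Posterior contraction rate.

**Short title:** Dividing the concentration parameter

## 1 Introduction

Large samples are often split across machines, analyzed in parallel and recombined by averaging. Averaging reduces variance but leaves bias unchanged. Distributed Bayesian methods therefore modify the local problem, by weakening the prior (Scott et al., 2016) or by strengthening the likelihood (Srivastava et al., 2018). Szabó and van Zanten (2019) showed in the white noise model that the choice of modification matters.

For Dirichlet process mixtures, Su (2020) proposed dividing the concentration parameter by the number of machines. The motivation is that this preserves the prior mean and inflates the prior variance, which should trade variance for bias. The accompanying theorem takes $J\asymp\log n$ and bounds the error of the average by the error on one machine. It does not distinguish the divided prior from the original one. This leaves a natural question: does the division reduce bias, and is $1/J$ the right factor?

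We answer it when the truth is a finite normal mixture. Each subset posterior occasionally contains a spurious component with weight of order $m^{-1/2}$, up to a logarithm. Weights are positive, so these components do not cancel across machines. Their frequency is proportional to $\alpha$, and dividing $\alpha$ by $J$ thins them enough to restore full efficiency. Dividing by slightly more than $\sqrt{J\log J}$ would already suffice.

For regular parametric models, averaging is known to work up to $J\asymp\sqrt n$ (Zhang et al., 2013). Zhang and Chen (2022) obtained root-$n$ distributed estimators of normal mixtures of known order. Banerjee et al. (2019) studied averaging in other nonregular problems.

The closest work on a single machine is Ascolani (2026), which builds on Rousseau and Mengersen (2011). For fixed $\alpha$, a known kernel and a compactly supported base measure, it bounds the mass of the surplus components by $n^{-1/2+\delta}$. The density rates there and in Ghosal and van der Vaart (2001) carry logarithmic factors. Zhang and Volgushev (2026) removed such factors for the nonparametric maximum likelihood estimator with known variance. Ohn and Lin (2023) let $\alpha$ shrink with $n$ to control the number of components.

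Contraction rates cannot answer our question, because the bias we need is smaller than the subset posterior's contraction rate. We obtain its exact order, uniformly in $\alpha$ and with the variance unknown. The case $J=1$ also gives the logarithm-free rate $n^{-1/2}$ for the ordinary posterior.

Section 2 describes the procedure, Section 3 gives the results, and Section 4 discusses their scope. The analysis of one machine is in the Appendix.

**Notations.** $\phi_\sigma$ is the $\mathrm N(0,\sigma^2)$ density and $\phi=\phi_1$. $\mathrm{DP}(\alpha,G)$ is the Dirichlet process with concentration $\alpha$ and base probability measure $G$. We write $Q(\psi)=\int\psi\,dQ$ and $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. The relation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

## 2 Model Specification

### 2.1 Background

The observations $X_1,\dots,X_n$ are independent with density
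$$f_0=\phi_{\sigma_0}*P_0,\qquad P_0=\sum_{k=1}^Kp_{0k}\delta_{\mu_{0k}},$$
where the weights are positive and the locations distinct. They are split into $J\ge1$ subsets $\mathbf X_1,\dots,\mathbf X_J$ of size $m=n/J$. The procedure uses neither $K$ nor $\sigma_0$.

### 2.2 Dirichlet process mixtures of Normal prior

Every machine uses the prior $\Pi$ under which
$$f=\phi_\sigma*P,\qquad P\sim\mathrm{DP}(\alpha,G),$$
and $\sigma$ is independent of $P$ with a possibly improper density $\lambda$. The *naive* choice is $\alpha=M$ and $\lambda=\pi_\sigma$, for a fixed $M$ and a fixed density $\pi_\sigma$. The *divided* choice of Su (2020) is $\alpha=M/J$ and $\lambda=\pi_\sigma^{1/J}$.

### 2.3 A combined density estimator

Draw $f_j$ from the posterior given $\mathbf X_j$, independently over $j$, and put $\bar f=J^{-1}\sum_jf_j$. Let $\bar\Pi_n$ be the conditional law of $\bar f$ given the data, and let $\hat f$ be its mean. The loss used by Su (2020) is
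$$W_2^2(\bar\Pi_n,\delta_{f_0})=\int d_H^2(f,f_0)\,d\bar\Pi_n(f).$$

## 3 Theoretical results

### 3.1 Preliminary definitions

Let $\theta=(p_1,\dots,p_{K-1},\mu_1,\dots,\mu_K,\sigma)$, of dimension $d=2K$, and let $f_\theta=\sum_kp_k\phi_\sigma(\cdot-\mu_k)$. Write $\dot f$ for the gradient of $f_\theta$ at the true value $\theta_0$. Put $\ell=\dot f/f_0$ and $I=\int\ell\ell^Tf_0$.

We work in the Hilbert space with norm $\|F\|^2=\int F^2/f_0$, which dominates the $L^1$ norm. Let $n_\mu$ be the projection of $\phi_{\sigma_0}(\cdot-\mu)-f_0$ orthogonal to the components of $\dot f$. Define
$$b=\int\frac{n_\mu}{\|n_\mu\|}\,G(d\mu),\qquad \Lambda=\log(e+1/\alpha),\qquad\beta=\alpha\sqrt\Lambda+m^{-1/2}.$$
Thus $b$ averages the unit directions in which an extra component leaves the $K$-component model. Section A.6 shows that $b$ is well defined and nonzero.

Fix $A\ge1$. Our assumptions are as follows.

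**(C1)** $G$ has a bounded density $G'$ on a compact interval $\Theta$. Each $\mu_{0k}$ is interior to $\Theta$, and $G'$ is positive and continuously differentiable near it.

**(C2)** $\lambda(\sigma)\le A(1+\sigma)^A$ for all $\sigma$. On a fixed neighborhood of $\sigma_0$, $\lambda\ge1/A$ and $|\lambda'|\le A$.

**(C3)** $m^{-A}\le\alpha\le A$.

If $\pi_\sigma$ is bounded, positive and continuously differentiable, then both choices in Section 2.2 satisfy (C2) uniformly in $J$. Both satisfy (C3), for a suitable $A$, when $J\le n^{1-\epsilon}$. All statements concern sufficiently large $m$, and constants do not depend on $m$, $J$, $\alpha$ or the particular $\lambda$.

### 3.2 Main theorems

We begin with one machine. Let $\mathbf P$ and $\mathbf E$ refer to the joint law of its data $\mathbf X$ and a posterior draw $f$. Put $S=m^{-1/2}\sum_{i\le m}\ell(X_i)$.

**Theorem 1.** *Assume (C1)–(C3). There is a set $\mathcal G$ of values of $(P,\sigma)$ with $\mathbf P(\mathcal G^c)\lesssim m^{-10}$ such that $g=\sqrt m(f-f_0)1_{\mathcal G}$ has the following properties.*

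*(a) $\mathbf E\|g\|^4\lesssim1$.*

*(b) $\|\mathbf Eg\|\asymp\int\tau\,\mathbf Eg\asymp\beta$, for a fixed bounded function $\tau$ with $\int\tau\dot f=0$.*

*(c) As $m\to\infty$ and $\alpha\to0$,*
$$\mathbf Eg=\alpha\sqrt{2\Lambda}\,\{b+o(1)\}+O(m^{-1/2}).$$

*(d) In the same limit, $g=\dot f^T(I^{-1}S+\xi)+\Gamma$, where*
$$\mathbf E(\xi\mid\mathbf X)=0,\quad\mathbf E|\xi|^4\lesssim1,\quad\mathbf E\big|\mathbf E(\xi\xi^T\mid\mathbf X)-I^{-1}\big|\to0,\quad\mathbf E\|\Gamma\|^2\to0.$$

The proof is in the Appendix. We now combine the machines.

**Theorem 2.** *Under (C1)–(C3),*
$$\mathbf E\,W_2^2(\bar\Pi_n,\delta_{f_0})\asymp\mathbf E\,d_H^2(\hat f,f_0)\asymp\frac1n+\frac{\alpha^2\Lambda}m+\frac1{m^2}.$$
*The risk is $O(1/n)$ if and only if $J=O(\sqrt n)$ and $\alpha=O(\{J\log(eJ)\}^{-1/2})$.*

*Proof.* Since $d_H^2$ is convex, the second risk is at most the first.

For the upper bound, replace each $f_j\notin\mathcal G$ by $f_0$. This moves $\bar f$ by $O(m^{-10})$ in expected $L^1$ distance, hence also in expected squared Hellinger distance. The new average $\bar f'$ satisfies
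$$\mathbf E\,d_H^2(\bar f',f_0)\le\mathbf E\|\bar f'-f_0\|^2\le\frac{\|\mathbf Eg\|^2}m+\frac{\mathbf E\|g\|^2}n\lesssim\frac{\beta^2}m+\frac1n.$$

For the lower bound, $d_H(\hat f,f_0)\gtrsim|\int\tau'(\hat f-f_0)|$ for every fixed bounded $\tau'$. Taking $\tau'=\tau$ and using (b) gives a risk of at least order $\beta^2/m$. This dominates $1/n$ unless $\alpha$ is small. For small $\alpha$, take $\tau'$ with $\int\tau'\dot f\ne0$. By (d), each subset posterior mean of $\int\tau'f$ has variance $\gtrsim1/m$, so their average has variance $\gtrsim1/n$. ∎

**Remark 1.** The naive prior has risk of order $J/n$, which is the risk of one machine. The divided prior has risk of order $1/n+J^2/n^2$. At $J=\sqrt n$, the Hellinger rates are $n^{-1/4}$ and $n^{-1/2}$ respectively. Whether $\pi_\sigma$ is raised to the power $1/J$ makes no difference to these orders.

**Theorem 3.** *Assume (C1)–(C3). Let $J\to\infty$, $J=o(\sqrt n)$ and $\alpha\sqrt{J\log J}\to a\in[0,\infty)$. Put $S_n=n^{-1/2}\sum_{i\le n}\ell(X_i)$. Then the law under $\bar\Pi_n$ of*
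$$\sqrt n(\bar f-f_0)-\dot f^TI^{-1}S_n$$
*converges weakly in $L^1(\mathbb R)$, in probability, to the law of $\dot f^TZ+ab$, where $Z\sim\mathrm N(0,I^{-1})$.*

*Proof.* With probability tending to one, all $f_j$ lie in $\mathcal G$. By (d), the displayed quantity then equals
$$\dot f^TJ^{-1/2}\sum_j\xi_j+J^{-1/2}\sum_j\Gamma_j.$$
The second term has mean $\sqrt J\,\mathbf Eg$, which tends to $ab$ by (c). Its variance is at most $\mathbf E\|\Gamma\|^2\to0$.

Given the data, the $\xi_j$ are independent and centered. Their average conditional covariance tends to $I^{-1}$ in mean, and $J^{-2}\sum_j\mathbf E|\xi_j|^4\to0$. Lyapunov's theorem completes the proof. ∎

**Remark 2.** The divided prior has $a=0$. The limit is then the Bernstein–von Mises limit of the $K$-component model fitted to all $n$ observations. The ordinary full-data posterior, with $J=1$ and $\alpha=M$, does not have this limit. Indeed $\int\tau\dot f=0$, whereas (a) and (b) show that $\sqrt n\int\tau(f-f_0)$ does not tend to zero.

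## 4 Discussions

Dividing the concentration parameter does remove bias, by suppressing spurious components. The proof shows that the posterior admits such a component at its prior frequency until its standardized size reaches $\sqrt{2\log(1/\alpha)}$, and rarely beyond that. The same threshold appears in sparse normal means problems (Johnstone and Silverman, 2004). The term $1/m^2$ is the familiar second-order bias of a parametric estimator, and no $\alpha$ allowed by (C3) removes it.

The results hold for each fixed $f_0$, and the constants are not claimed to be uniform as components merge or vanish. We have treated univariate data and compactly supported base measures. We make no claim for truths with infinitely many components.

## Appendix: Proof of Theorem 1

After an affine change of the data, $\sigma_0=1$ and $\mu_{01}=0$. Positive constants $c,C$ may change from line to line, and $q$ denotes an arbitrarily large fixed exponent. A constant $\bar\sigma$ is fixed in A.3. Sections A.1 and A.2 concern only $\sigma\le\bar\sigma$.

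### A.1 A weak norm and coordinates

Choose $\omega>0$ with $\omega|\Theta|\le1$, and put
$$\psi(\mu)=\prod_k\sin^2\{\omega(\mu-\mu_{0k})\}.$$
On $\Theta$ this function vanishes only at the $\mu_{0k}$, and there to second order.

Let $\nu$ be the average of the Cauchy law and a law charging every positive multiple of $\omega$. For a finite signed measure $F$ with Fourier transform $\hat F$, put $\rho(F)^2=\int|\hat F|^2d\nu$. This norm is bounded by the total variation norm. Write $\rho_f=\rho(f-f_0)$ and $v=1-\sigma^2$.

For real $v$, let $H_v$ multiply $e^{ix\mu}$ by $e^{-vx^2/2}$. For each trigonometric polynomial $\Psi$ with frequencies in $\omega\mathbb Z$, comparing Fourier coefficients gives
$$|P(\Psi)-P_0(H_v\Psi)|\le C_\Psi\,\rho_f.\tag{A.1}$$

The function $\rho_f$ is continuous on the compact set of pairs $(P,\sigma)$ with $P$ on $\Theta$ and $0\le\sigma\le\bar\sigma$. It vanishes only at $(P_0,1)$, since a nondegenerate Gaussian convolution is neither discrete nor compactly supported. Hence
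$$\rho_f\to0\quad\text{implies}\quad\sigma\to1\text{ and }P\to P_0\text{ weakly}.\tag{A.2}$$

The functions $\phi(\cdot-\mu_{0k})$, $\phi'(\cdot-\mu_{0k})$ and $f_0''$ are linearly independent, as their Fourier transforms show. In particular $I$ is invertible.

Fix short disjoint intervals $U_k$ centered at the $\mu_{0k}$. Let $w_k\delta_{\mu_k}$ be the heaviest atom of $P$ in $U_k$. Put $s=1-\sum_kw_k$ and $p_k=w_k/(1-s)$, and let $Q$ be the normalized remainder of $P$. Then
$$f=(1-s)f_\theta+s\,\phi_\sigma*Q.$$

We use the Palm formula for the Dirichlet process (Watterson, 1976; it follows from Mecke's formula for the gamma process). It says that ordered $K$-tuples of distinct atoms, together with the normalized remainder, have intensity
$$\alpha^Ks^{\alpha-1}\prod_k\{w_k^{-1}dw_k\,G(d\mu_k)\}\,\mathrm{DP}(dQ),$$
where $\mathrm{DP}=\mathrm{DP}(\alpha,G)$. Thus the prior of $(\theta,s,Q)$ is
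$$\alpha^K\pi(\theta)\frac{s^{\alpha-1}}{1-s}\,d\theta\,ds\,\mathrm{DP}(dQ),\qquad\pi(\theta)=\lambda(\sigma)\prod_k\frac{G'(\mu_k)}{p_k},\tag{A.3}$$
restricted to configurations in which the selected atoms are the heaviest ones.

Let $\mathcal R=\{|\theta-\theta_0|<\delta,\ s<\delta'\}$, with $\delta$ small and $\delta'$ much smaller. On $\mathcal R$ the restriction in (A.3) holds automatically, and
$$|\theta-\theta_0|\lesssim\rho_f+s.\tag{A.4}$$
By (A.2), if $\rho_f$ is small and $s<\delta'$, then $f\in\mathcal R$.

### A.2 Prior mass and comparison of norms

Write $B_r=\{\sigma\le\bar\sigma,\ \rho_f\le r\}$. Fix an integer $N\ge4(9A+K+10)$.

**Lemma A.1.** *There are $\kappa\in(0,1)$, $r_0>0$, an integer $j$ and a set $\mathcal N$ such that the following hold for $r\le r_0$.*

*(i) $\Pi(B_r\cap\mathcal N)\lesssim\alpha^{K-1}r^N$.*

*(ii) On $B_r\setminus\mathcal N$ we have $sQ(\psi^j)\lesssim\rho_f$. Also $\mathrm{DP}\{Q(\psi^j)\le x\}\lesssim x^{\alpha+2\kappa}$.*

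*(iii) $\Pi\{B_r\setminus(\mathcal N\cup\mathcal R)\}\lesssim\alpha^Kr^{d+\alpha+\kappa}$.*

*(iv) $\Pi(B_r)\lesssim\alpha^{K-1}r^{d+\alpha}$, and*
$$\Pi(B_r\setminus\mathcal N,\ s>x)\lesssim\alpha^Kr^{d+\alpha}\times\begin{cases}(r/x)^\kappa,&x\ge r,\\1+\log(r/x),&x<r.\end{cases}$$

*Proof.* Put $N_1=N+K+2$. By the method of moments there is an $N_2$ with the following property. Any measure whose moments of orders $0,\dots,N_2$ are close enough to those of $\mathrm N(0,1)$ gives mass at least $c$ to each interval $(2i,2i+1)$, $1\le i\le N_1$. Set
$$j=N_1^3+N_2,\qquad\kappa=\frac1{8j},\qquad\epsilon=\frac\kappa{3K+1},\qquad\mathcal N=\{v>\rho_f^{1/j}\}\cup\{\min_kw_k<\rho_f^\epsilon\}.$$
For (i) and (iii) it suffices to treat shells $r/2<\rho_f\le r$ and sum dyadically.

*Part (i).* Fix $\sigma$ with $v>(r/2)^{1/j}$. Put
$$y=\frac{\sin(\omega\mu)}{\omega\sqrt v},\qquad\psi_1=\prod_{k\ge2}\sin^2\{\omega(\mu-\mu_{0k})\}.$$
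By (A.1), for $l\le N_2$,
$$P(y^l\psi_1^{N_2})=\{P_0*\mathrm N(0,v)\}(y^l\psi_1^{N_2})+O(r^{1/2}).$$
As $r\to0$ we have $v\to0$. The components $k\ge2$ contribute $O(v^{N_2-l/2})$. The first component tends to $p_{01}\psi_1(0)^{N_2}$ times the $l$th normal moment. Hence $P(A_i)\ge c$ for each of the intervals $A_i=\{\mu\in\Theta:2i<y<2i+1\}$, $i\le N_1$.

Condition on the restriction of $P$ to the complement of $\bigcup A_i$ and on its normalized restrictions $P_i$ to the $A_i$. The vector $(P(A_i))_i$ is then a scaled Dirichlet vector. Where all its entries exceed $c$, its density is $\lesssim\alpha^{N_1-1}$.

The matrix with entries $P_i(\sin^l\omega\mu)$, $0\le l<N_1$, has bounded entries. Its determinant is an average of Vandermonde determinants, so it is $\gtrsim v^{N_1^2/4}$. By (A.1), the vector $(P(A_i))_i$ must therefore lie in a fixed ball of radius $Cr^{1-N_1^2/(4j)}$. This has probability $\lesssim\alpha^{K-1}r^N$.

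For the second part of $\mathcal N$, (A.2) gives $P(U_k)\ge c$ for all $k$. This event has probability $\lesssim E\prod_kP(U_k)\le\alpha^{K-1}$. The normalized restriction of $P$ to $U_k$ is independent of this event, and is a Dirichlet process with concentration at most $A$. If it has no atom above $x$, and $qx\le1/2$, then its first $q$ stick-breaking fractions are at most $2x$. This has probability $O(x^q)$. Take $x=Cr^\epsilon$ and $q\ge N/\epsilon$.

*Part (ii).* We have $P_0(H_v\psi)=cv+O(v^2)$ and $P(\psi)\ge0$, so (A.1) gives $v\ge-C\rho_f$. Outside $\mathcal N$, therefore, $|v|^j\lesssim\rho_f$. Since $\psi^j$ vanishes to order $2j$ at the true atoms, $P_0(H_v\psi^j)=O(|v|^j)$. A second use of (A.1) gives the first claim.

For $Y=Q(\psi^j)$, the identity of Cifarelli and Regazzini (1990) states that
$$E(1+tY)^{-\alpha}=\exp\Big\{-\alpha\int\log(1+t\psi^j)\,dG\Big\}.$$
Multiplying by $t^\alpha$ and letting $t\to\infty$ gives $EY^{-\alpha}\lesssim1$.

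By stick-breaking, $Y=B\psi^j(\mu)+(1-B)Y'$. Here $B\sim\mathrm{Beta}(1,\alpha)$, $\mu\sim G$ and the copy $Y'$ of $Y$ are independent. Splitting according to whether $B\ge1/2$,
$$\Pr(Y\le x)\le\Pr\{\psi^j(\mu)\le2x\}\Pr\{(1-B)Y'\le x\}+\Pr\{B<\tfrac12,\ B\psi^j(\mu)\le x\}\Pr(Y'\le2x).$$
In each product, the first factor is $\lesssim x^{1/(4j)}$ and the second is $\lesssim x^\alpha$.

*Parts (iii) and (iv).* Fix $(s,Q)$, and take $\theta,\theta'$ giving $f,f'\in B_r$. Using difference quotients, write $f-f'$ as a combination of $2K+1$ functions with coefficients
$$w_k-w_k',\qquad w_k(\mu_k-\mu_k'),\qquad\sigma-\sigma'.$$
By (A.2) and the shortness of the $U_k$, these functions are $\rho$-close to the independent functions $\phi(\cdot-\mu_{0k})$, $-\phi'(\cdot-\mu_{0k})$ and $f_0''$. Hence all the coefficients are $O(r)$.

On a shell outside $\mathcal N\cup\mathcal R$, we have $s\ge\delta'$ and $w_k\gtrsim r^\epsilon$. The possible values of $\theta$ thus have volume $\lesssim r^{d(1-\epsilon)}$. The density in (A.3) is $\lesssim\alpha^Kr^{-(K+1)\epsilon}$, and (ii) contributes a factor $r^{\alpha+2\kappa}$. The product proves (iii).

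Within $\mathcal R$ the possible values of $\theta$ have volume $\lesssim r^d$. So the prior density of $s$ on $(B_r\cap\mathcal R)\setminus\mathcal N$ is
$$\lesssim\alpha^Kr^ds^{\alpha-1}(1\wedge r/s)^{\alpha+\kappa}.$$
Integrating, and adding (i) or (iii) as needed, proves (iv). ∎

The next lemma is in the spirit of the comparisons between distances for Gaussian mixtures in Jia et al. (2023) and Jung and Gao (2026).

**Lemma A.2.** *For each $\eta\in(0,1)$, if $\rho_f$ is small enough, then $\|f-f_0\|\lesssim\rho_f^{1-\eta}(\rho_f+s)^\eta$.*

*Proof.* Put $F=f-f_0$ and $B=\rho_f+s$. Either (A.4) holds or $B\ge\delta'$. In both cases, each Sobolev norm of $F$ is $\lesssim B$, and so is $\sup_x|F(x)|e^{x^2/4}$. Apply Hölder's inequality first in frequency, to bound $\|F\|_{L^2}$, and then in space. This gives $\|F\|_{L^1}\lesssim\rho_f^{1-\eta'}B^{\eta'}$ for every $\eta'\in(0,1)$.

Let $|\cdot|_p$ be the $L^p(\phi)$ norm and put $U=F/\phi$. Let $T_r$ be the operator multiplying the $i$th Hermite coefficient by $r^i$. For fixed $R>\sqrt3$, the function $T_RU$ is obtained by replacing each location $\mu$ by $R\mu$, and $\sigma^2$ by $1+R^2(\sigma^2-1)$. Hence $|T_RU|_2\lesssim B$ once $\sigma$ is near one.

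Nelson's (1973) inequality states that $|U|_4\le|T_{\sqrt3}U|_2$. With $R^\gamma=\sqrt3$, Hölder's inequality gives
$$|U|_2\le|U|_1^{1/3}|U|_4^{2/3}\lesssim|U|_1^{1/3}\big(|U|_2^{1-\gamma}B^\gamma\big)^{2/3}.$$
Thus $|U|_2^{1+2\gamma}\lesssim\|F\|_{L^1}B^{2\gamma}$, and $\gamma$ can be made arbitrarily small. Finally $\|F\|\lesssim|U|_2$, because $f_0\ge p_{01}\phi$. ∎

From now on $\eta=\kappa/40$.

### A.3 The evidence and part (a)

Let $\Pr_f,E_f$ refer to sampling from $f$, with subscript $0$ for $f_0$. Let $\mathbb F_m$ be the empirical measure. Put
$$L_f=\prod_{i\le m}\frac{f(X_i)}{f_0(X_i)},\qquad D=\int L_f\,d\Pi,\qquad D_*=\alpha^{K-1}m^{-(d+\alpha)/2},$$
$$h=\sqrt m(\theta-\theta_0),\qquad u=\sqrt m\,s,\qquad R=\sqrt m\,\rho_f.$$

On $\mathcal R$, the derivatives of $\log f(x)$ in $(\theta,s)$ of orders one to three are bounded by $Ce^{C|x|}$, uniformly in $Q$. Let $W$ be one plus the sum of the absolute values of $\sqrt m(\mathbb F_m-E_0)$ applied to:

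- $\ell$, and $\nabla^2\log f_\theta$ at $\theta_0$;
- the envelope $e^{C|x|}$;
- $\phi(\cdot-\mu)/f_0$, with a supremum over $\mu\in\Theta$.

All moments of $W$ are bounded. For the supremum, bound it by the value at zero plus the integral of the absolute derivative in $\mu$. Taylor's theorem gives, on $\mathcal R$,
$$m^{-1/2}\nabla_\theta\log L_f=S-Ih+O\{u+W(u+|h|+|h|^2)/\sqrt m\},\tag{A.5}$$
$$\log L_f=h^TS-\tfrac12h^TIh+O\big[W\{u+u^2+u|h|+(|h|^2+|h|^3)/\sqrt m\}\big].\tag{A.6}$$

Integrate (A.6) against (A.3) over $|h|\le2$ and $u\le1/W$. This gives
$$D\gtrsim D_*W^{-\alpha}e^{|S|}\quad\text{when }W\le\sqrt m,$$
a version of Theorem 1 of Ascolani (2026) that is uniform in $\alpha$. For any $Y\ge0$ depending on $(\mathbf X,f)$, we have $\mathbf EY=\int E_f(Y/D)\,d\Pi$. Hence
$$\mathbf E(Y;W\le w)\lesssim w^\alpha D_*^{-1}\int E_f(Ye^{-|S|})\,d\Pi(f),\qquad1\le w\le\sqrt m.\tag{A.7}$$

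Let $D_\infty$ be the contribution of $\sigma>\bar\sigma$ to $D$. Since $f\le1/\sigma$, we have $L_f\le(C/\sigma)^m$ whenever $\mathbb F_m(x^2)\le1+E_0X^2$. Choose $\bar\sigma$ so that $D_\infty\le e^{-m}$ on this event. Then $\mathbf P(\sigma>\bar\sigma)\lesssim m^{-q}$.

Put $V=\sqrt m\,\rho(\mathbb F_m-f_0)$. Under $\Pr_f$, the variable $\sqrt m\,\rho(\mathbb F_m-f)$ has mean at most one, and sub-Gaussian tails by the bounded differences inequality. Thus $\Pr_0(V>t)\lesssim e^{-ct^2}$ and $\Pr_f(V\le R/2)\lesssim e^{-cR^2}$. Summing over dyadic shells with Lemma A.1(iv), for $t\ge1$,
$$\int_{\sigma\le\bar\sigma,\ R>t}\Pr_f(V\le R/2)\,d\Pi\lesssim D_*e^{-ct^2}.\tag{A.8}$$
Here the region $\rho_f>r_0$ contributes $O(e^{-cm})$, which is absorbed because $R\le2\sqrt m$ and $D_*\ge m^{-C}$. With (A.7), this yields
$$\mathbf P(R>t,\ \sigma\le\bar\sigma,\ W\le w)\lesssim w^\alpha e^{-ct^2}.\tag{A.9}$$
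Taking $w=t\wedge\sqrt m$ shows that all moments of $R$ are bounded.

Define $\mathcal G=B_{m^{-1/4}}\setminus\mathcal N$. By (A.7), Lemma A.1(i) and the choice of $N$,
$$\mathbf P(\mathcal G^c)\lesssim m^{-8A-10}\le\alpha^8m^{-10}.$$

Next truncate $W$ and $R$ at $t\le y$, and apply (A.7) and Lemma A.1(iv). This gives $\mathbf P(\mathcal G,u>y)\lesssim t^{-q}+\alpha t^Cy^{-\kappa}$. Taking $t$ to be a small power of $y$,
$$\mathbf P(\mathcal G,\ u>y)\lesssim\alpha y^{-\kappa/2}+y^{-q},\qquad y\ge1.\tag{A.10}$$
Lemma A.2 gives $\|g\|\lesssim(1+R)(1+u)^\eta$. Part (a) follows by the Cauchy–Schwarz inequality.

### A.4 The upper bound in (b), and part (d)

Let $t_0=C_1\sqrt\Lambda$ and $w_0=e^\Lambda\wedge\sqrt m$, with $C_1\ge2$ large. Note that $t_0\lesssim\sqrt{\log m}$, and that $t_0^\alpha$ and $w_0^\alpha$ are bounded. Put
$$\mathcal E_0=\mathcal G\cap\{W\le w_0,\ R\le t_0\},\qquad\mathcal E=\mathcal E_0\cap\mathcal R.$$
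By (A.9), $\mathbf P(\mathcal E_0^c)\lesssim\alpha^8$.

Let $z=\sqrt m\int\ell f$. For fixed $(s,Q)$, the map $h\mapsto z$ has derivative close to $I$ on $\mathcal R$. It is therefore bi-Lipschitz, and $|h|\lesssim|z|+u$. Under $\Pr_f$, all moments of $S-z$ are bounded, so
$$E_f\{(1+|S|+|z|)^2e^{-|S|}\}\lesssim(1+|z|)^{-d-1}.\tag{A.11}$$
In (A.7), integrate out $\theta$ using (A.11), and integrate out $Q$ using Lemma A.1(ii). For any function $F\ge0$ we obtain
$$\mathbf E\{(1+|S|+|z|)^2F(u);\mathcal E\}\lesssim\alpha\int_0^\infty F(u)\,u^{\alpha-1}(1\wedge t_0/u)^{\alpha+\kappa}\,du.\tag{A.12}$$

Take a smooth $\zeta(\theta)\in[0,1]$, supported in $|\theta-\theta_0|<\delta$ and equal to one near $\theta_0$. Define
$$\chi=\zeta(\theta)1\{u\le1\},\qquad\Delta=h-I^{-1}S,\qquad\Gamma_0=g-\dot f^T(I^{-1}S+\chi\Delta).$$
On $\mathcal R\cap\{u\le1\}$ we have $|h|\lesssim1+R$. So $\chi\Delta$ has bounded moments of every order, and $\mathbf E\|\Gamma_0\|^4\lesssim1$.

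On $\mathcal E_0\setminus\mathcal R$ we have $\|\Gamma_0\|\lesssim|S|+t_0m^{\eta/2}$ by Lemma A.2. Use (A.7) and Lemma A.1(iii) on that set, and Cauchy–Schwarz on $\mathcal E_0^c$. The result is
$$\mathbf E(1+\|\Gamma_0\|^2;\mathcal E^c)\lesssim\alpha.\tag{A.13}$$
On $\mathcal E$, Taylor's theorem and Lemma A.2 give
$$\|\Gamma_0\|\lesssim\begin{cases}u+(1+R)^2/\sqrt m,&u\le1,\\|S|+|z|+\min(u,\ t_0^{1-\eta}u^\eta),&u>1.\end{cases}\tag{A.14}$$
Equations (A.12)–(A.14) now yield
$$\mathbf E\|\Gamma_0\|\lesssim\beta,\qquad\mathbf E\|\Gamma_0\|^2\lesssim\alpha\Lambda+1/m,\qquad\mathbf E\chi u\lesssim\alpha,\qquad\mathbf E(1-\chi)\lesssim\alpha\log(et_0).$$

For fixed data and $(s,Q)$, integrate the $h$-gradient of $\chi\pi L_f$ over $h$. The integral is zero. Since $\nabla\zeta$ and $\nabla\log\pi$ are bounded, (A.5) gives
$$\mathbf E\big|\mathbf E(\chi\Delta\mid\mathbf X)\big|\lesssim\mathbf E\chi u+m^{-1/2}\lesssim\alpha+m^{-1/2}.\tag{A.15}$$
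As $\mathbf ES=0$, it follows that $\|\mathbf Eg\|\lesssim\beta$.

The same integration by parts for $\chi\pi L_f\Delta$ gives
$$\mathbf E\big|\mathbf E(\chi\Delta\Delta^T\mid\mathbf X)-I^{-1}\mathbf E(\chi\mid\mathbf X)\big|\lesssim\alpha^{1/2}+m^{-1/2}.\tag{A.16}$$
Set $\xi=\chi\Delta-\mathbf E(\chi\Delta\mid\mathbf X)$ and $\Gamma=\Gamma_0+\dot f^T\mathbf E(\chi\Delta\mid\mathbf X)$. When $\alpha\to0$, the conditional mean in (A.15) tends to zero in $L^2$, because its fourth moment is bounded. Also $\chi^2=\chi$ on $\mathcal G$. Part (d) follows.

### A.5 The size of a spurious component, and part (c)

Throughout this section $m\to\infty$ and $\alpha\to0$. Put $y=u/\sqrt{2\Lambda}$ and $n_Q=\int n_\mu\,dQ$. When $|h|+u=O(\sqrt\Lambda)$, Taylor's theorem and orthogonal projection give
$$\sqrt m(f-f_0)=\dot f^TI^{-1}z+u\,n_Q+O(\Lambda/\sqrt m).\tag{A.17}$$

**Lemma A.3.** *Fix $\epsilon>0$. On $\epsilon\le y\le1/\epsilon$, the total variation distance between the measures*
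$$\alpha^{-1}\mathbf P\{\mathcal E,\ (y,Q)\in\cdot\}\qquad\text{and}\qquad1\{y\|n_Q\|<1\}\,y^{-1}dy\,\mathrm{DP}(dQ)$$
*tends to zero.*

*Proof.* Since $\mathbf P(\mathcal G^c)=o(\alpha)$, we may replace $\mathcal E$ by $\mathcal E'=\mathcal R\cap\{W\le w_0,R\le t_0\}$. Note that $u^\alpha\to1$. By (A.3), the first measure then has density
$$\{1+o(1)\}\frac{\pi(\theta_0)}{\det I}\int E_f(1_{\mathcal E'}D_*/D)\,dz\tag{A.18}$$
with respect to $y^{-1}dy\,\mathrm{DP}(dQ)$. The integrand is $\lesssim(1+|z|)^{-d-1}$ by (A.11). It therefore suffices to find its limit for bounded $z$ and $\big|y\|n_Q\|-1\big|\ge\epsilon'$, where $\epsilon'$ is fixed and arbitrarily small.

Suppose $f'$ also has $|h'|+u'=O(\sqrt\Lambda)$. Expanding the logarithm to second order, $\log L_{f'}$ has variance $O(\Lambda)$ under $\Pr_f$, and mean
$$\tfrac m2\big(\|f-f_0\|^2-\|f-f'\|^2\big)+o(1).\tag{A.19}$$
By (A.17), $\frac m2\|f-f_0\|^2=\Lambda y^2\|n_Q\|^2+O(1)$.

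*Case $y\|n_Q\|\ge1+\epsilon'$.* The set of all $\phi*Q$ is totally bounded in $\|\cdot\|$. Partition it into finitely many cells of diameter at most $\epsilon\epsilon'/2$. Outside a set of DP-probability $\epsilon'$, which we discard, $Q$ lies in a cell of probability at least $c(\epsilon,\epsilon')$.

Consider the $f'$ with $Q'$ in that cell, $|h'-h|\le1$ and $|u'-u|\le1$. They have prior mass $\gtrsim\alpha D_*\Lambda^{-1/2}$, and for each of them (A.19) is at least $(1+2\epsilon')\Lambda$. By Jensen's and Chebyshev's inequalities,
$$D/D_*\gtrsim\alpha\Lambda^{-1/2}e^{(1+\epsilon')\Lambda}\to\infty$$
with $\Pr_f$-probability tending to one. Since $1_{\mathcal E'}D_*/D$ is bounded, the integrand tends to zero.

*Case $y\|n_Q\|\le1-\epsilon'$.* Now $R\le t_0$. By (A.19), $L_f\le e^{(1-\epsilon')\Lambda}$ with $\Pr_f$-probability tending to one. So any event of $\Pr_0$-probability $O(\Lambda^Ce^{-\Lambda})$ has $\Pr_f$-probability tending to zero. In particular we may assume that
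$$W\le e^\Lambda\wedge m^{1/10},\qquad V\le t_0,\qquad D_\infty\le e^{-m}.$$

Write $D=D_1+D_2+D_\infty$, where $D_1$ is the contribution of $|h|\le m^{1/10}$, $u\le e^{-2\Lambda}$. By (A.6), uniformly for bounded $S$,
$$D_1/D_*=\{1+o(1)\}\,\pi(\theta_0)(2\pi)^{d/2}(\det I)^{-1/2}\exp(\tfrac12S^TI^{-1}S).$$

In the region defining $D_2$, the bound $R\le2t_0$ forces $u>e^{-2\Lambda}$, by (A.4). Lemma A.1(i),(iv) and (A.8) therefore give
$$E_0(D_2;V\le t_0)\lesssim\alpha\Lambda^CD_*.$$
By Markov's inequality we may also assume $D_2\le D_*/\Lambda$.

Finally, $S-z$ is asymptotically $\mathrm N(0,I)$ under $\Pr_f$. Let $Z'$ have that law. The limit of (A.18) is
$$(2\pi)^{-d/2}(\det I)^{-1/2}\int E\exp\{-\tfrac12(z+Z')^TI^{-1}(z+Z')\}\,dz=1.\qquad∎$$

We now prove (c). By (A.12)–(A.15), all contributions to $\mathbf Eg$ other than $\mathbf E(\Gamma_0;\mathcal E,\ \epsilon\le y\le1/\epsilon)$ total
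$$O(\epsilon^{\kappa/2}\alpha\sqrt\Lambda)+o(\alpha\sqrt\Lambda)+O(m^{-1/2}).$$
On the remaining event, (A.17) gives $\Gamma_0=u\,n_Q+\dot f^TI^{-1}(z-S)+o(1)$. By (A.12), the last two terms contribute $O(\alpha)$ for fixed $\epsilon$.

As $\alpha\to0$, the first stick of $Q$ carries all its mass in the limit. Lemma A.3 thus gives
$$\frac{\mathbf E(u\,n_Q;\mathcal E,\ \epsilon\le y\le1/\epsilon)}{\alpha\sqrt{2\Lambda}}\to\int n_\mu\Big(\frac1\epsilon\wedge\frac1{\|n_\mu\|}-\epsilon\Big)_+G(d\mu).$$
Letting $\epsilon\to0$ proves (c).

### A.6 The lower bound in (b)

The two sources of bias could in principle cancel. We exhibit a functional on which both are positive.

Put $\Psi=\psi^2$ and $\tau=H_{-1}\Psi$. Then $\int\tau f=P(H_{-v}\Psi)$, and
$$H_{-v}\Psi=\Psi-\tfrac v2\Psi''+\tfrac{v^2}8\Psi''''+O(|v|^3).$$
At each true atom, $\Psi$ and its first three derivatives vanish, while $\Psi''''>0$. Hence $\int\tau f_0=0$, $\int\tau\dot f=0$ and $\int\tau n_\mu=\Psi(\mu)$. It follows that $n_\mu\ne0$ for $G$-almost every $\mu$, and that $\int\tau b>0$.

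On $\Theta$ we have $|\Psi''|\lesssim\sqrt\Psi$, so $|v\Psi''|\le\Psi+Cv^2$. Apply this to $Q$, and expand at the $K$ selected atoms. On $\mathcal R$ we obtain
$$\int\tau f\ge c(\sigma-1)^2+\tfrac12sQ(\Psi)-C(|\theta-\theta_0|+s)^3.$$

Let $\mathcal H=\mathcal G\cap\{R\vee u\le m^{1/10}\}$. On $\mathcal H$ the cubic term is $O(m^{-6/5})$. On $\mathcal G\setminus\mathcal H$ use $|\int\tau g|\lesssim R$. By (A.10) and the moment bounds on $R$, we have $\mathbf E(R;\mathcal G\setminus\mathcal H)\lesssim\alpha m^{-\kappa/40}$. Writing $h_\sigma=\sqrt m(\sigma-1)$, we conclude that
$$\int\tau\,\mathbf Eg\ge c\,\mathbf E\{m^{-1/2}h_\sigma^2+uQ(\Psi);\mathcal H\}-o(\beta),\tag{A.20}$$
uniformly in $\alpha$.

First let $\alpha\le\alpha_0$, a sufficiently small constant. Equations (A.15) and (A.16) show that $\mathbf E\chi hh^T$ is close to $2I^{-1}$. The first term in (A.20) is therefore $\gtrsim m^{-1/2}$. For the second term, apply Lemma A.3 on $\epsilon\le y\le2\epsilon$, with $2\epsilon\sup_Q\|n_Q\|<1$. Since $\int Q(\Psi)\,\mathrm{DP}(dQ)=G(\Psi)>0$, that term is $\gtrsim\alpha\sqrt\Lambda$.

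Now let $\alpha\ge\alpha_0$, so that $\beta\asymp1$. By (A.8) and Lemma A.1(iv), for fixed $t$,
$$E_0(D-D_\infty;V\le t)\lesssim t^{d+\alpha}D_*.$$
Hence $W\le C$ and $D\le CD_*$ with probability at least $1/2$. On this event, (A.6) gives $L_f\gtrsim1$ throughout $|h|\le1$, $1\le u\le2$. Integrating against (A.3) shows that $\mathbf E\{uQ(\Psi);\mathcal H\}\gtrsim1$.

In both cases $\int\tau\,\mathbf Eg\gtrsim\beta$. Since $\int\tau\,\mathbf Eg\lesssim\|\mathbf Eg\|\lesssim\beta$, the proof of Theorem 1 is complete. ∎
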